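\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheoremstyle{custom}{}{}{}{}{\bfseries}{:}{.25em}{}
\theoremstyle{custom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dmin}{d_{\mathrm{min}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An Elementary Proof that Doubly Transitive Linear Codes Achieve
Capacity on Erasure Channels under Bit-MAP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kudekar, Kumar,
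Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu, and Urbanke: linear codes with
growing blocklengths, rates tending to a limit in $(0,1)$, and doubly
transitive permutation groups achieve capacity on the erasure channel
under bitwise maximum a posteriori decoding. The proof works over every
finite field. It uses no Fourier analysis, hypercontractivity,
logarithmic Sobolev inequality, or entropy.

The key observation is that the length of the interval of erasure
probabilities on which one bit is pivotal for another is a Lipschitz
function in the maximum norm. A special case of the Brunn--Minkowski
inequality then bounds its second moment, and the Efron--Stein
inequality turns this into a sharp threshold. Both inequalities are
proved here in a few lines. The theorem is recovered in full, although
our bound on the speed of convergence is weaker than the original one.
\end{abstract}

\section{Introduction}
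\label{section:introduction}

\subsection{Overview}

Shannon showed that random codes achieve capacity~\cite{Shannon}, and
it took much longer to learn which structured codes do. Polar codes
achieve it by design~\cite{Arikan}. For erasure channels, Kudekar,
Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu, and Urbanke found that
symmetry is enough. Their main result concerns bitwise maximum a
posteriori (bit-MAP) decoding and reads as follows~\cite{KKMPSU}.

\begin{theorem*}
Let $\{\mc{C}_n\}$ be linear codes over $\mathbb{F}_q$ whose
blocklengths tend to infinity, whose rates tend to some $r\in(0,1)$,
and whose permutation groups are doubly transitive. Then
$\{\mc{C}_n\}$ achieves capacity on the $q$-ary erasure channel under
bit-MAP decoding.
\end{theorem*}

The proof in~\cite{KKMPSU} has two parts. The area theorem for
extrinsic information transfer (EXIT) functions~\cite{AKtB} locates the
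decoding transition. The sharp threshold theorem of Friedgut and
Kalai~\cite{FK} shows that the transition is narrow. The second part
carries the difficulty, and it is quoted there without proof.

This article proves the theorem from first principles. The first part
becomes a dimension count. The second is replaced by the argument of
Section~\ref{section:sharp_threshold}, whose only tools are the
inequalities of Markov and Jensen and the inequality between the
arithmetic and geometric means. Sections~\ref{section:preliminaries}
to~\ref{section:general} rely on no result about codes or boolean
functions that is not proved in them.

\subsection{Reed-Muller Codes and Earlier Proofs}

The sharp threshold theorem derives from the work of Kahn, Kalai, and
Linial~\cite{KKL} and its extensions~\cite{BKKKL,Talagrand}, which use
hypercontractivity. The shortest proofs known to us are those of
Rossignol~\cite{Rossignol} and of Falik and Samorodnitsky~\cite{FS}.
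They apply a logarithmic Sobolev inequality on the discrete cube to
martingale increments. A qualitative threshold theorem for events with
small influences was proved earlier by Russo~\cite{Russo}.

For Reed-Muller codes, there are now several other proofs, and they
reach beyond erasure channels~\cite{RP,AS,Pfister}. The argument of
Pfister~\cite{Pfister} is particularly short and also avoids
hypercontractivity. These proofs use much shorter punctured codes, or
nested codes, of nearly the same rate as the given code. The theorem
above makes no such assumption, so they do not cover it.

The work closest to ours in viewpoint is that of Hassani, Kudekar,
Mondelli, and Urbanke~\cite{HKMU}. They study the random erasure
probability at which a bit is lost, read the area theorem as a formula
for its mean, and reduce capacity to a bound on its variance. We use
the same reduction. Their variance bound is far stronger than ours, but
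it is specific to Reed-Muller codes and uses Fourier analysis. The
corresponding random threshold for a general monotone function was
studied by Ahlberg and Steif~\cite{AhlbergSteif}.

\subsection{Outline of the Proof}

Give each bit $j$ an independent uniform label $U_j\in[0,1]$, and erase
the bits whose labels are at most $p$. Let $T$ be the value of $p$ at
which a fixed bit stops being recoverable from the others. Counting
dimensions shows that $\E T$ is one minus the rate, so it is enough to
show that $\Var T\to0$.

Let $\Delta_j$ be the amount by which $T$ changes when $U_j$ moves from
$0$ to $1$. The numbers $\E\Delta_j$ sum to $1$, and symmetry makes
them equal. The Efron--Stein inequality~\cite{ES} bounds $\Var T$ by
$\sum_j\E\Delta_j^2$. The only danger is therefore that $\Delta_j$ gets
its small mean from a rare event on which it is large.

This cannot happen. Moving \emph{all} labels by at most $\delta$
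changes $\Delta_j$ by at most $2\delta$. Also, the
$\delta$-neighborhood of a small subset of the cube is much larger than
the subset itself. Hence $\Delta_j\geq3\delta$ is much less likely than
$\Delta_j\geq\delta$, and $\E\Delta_j^2$ is much smaller than
$\E\Delta_j$.

The neighborhood estimate is a case of the Brunn--Minkowski inequality,
and we prove it by the usual slicing induction~\cite{Gardner}.
Neighborhoods in the maximum norm were studied in~\cite{Bobkov,Barthe}
and connected with influences in~\cite{KMS}. What is new, to the best
of our knowledge, is the application of this estimate to $\Delta_j$.

Section~\ref{section:preliminaries} computes the mean of $T$, and
Section~\ref{section:sharp_threshold} bounds its variance.
Section~\ref{section:general} deduces the theorem.
Section~\ref{section:applications} treats Reed-Muller and BCH codes,
and Section~\ref{section:discussion} compares the two proofs.

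\section{Preliminaries}
\label{section:preliminaries}

Let $\mc{C}$ be a linear code over $\mathbb{F}_q$ of length $N$,
dimension $K$, and minimum distance $\dmin$. We call its coordinates
bits for every $q$. We assume that no coordinate vanishes on all of
$\mc{C}$ and that $\dmin\geq2$. Section~\ref{subsection:permutations}
shows that this is automatic for the codes in the theorem.

We use the following notation.
\begin{itemize}
\item $[N]=\{1,\dots,N\}$ and $\supp(\ul{c})=\{j\mid c_j\neq0\}$.
\item $\|\ul{u}\|=\max_j|u_j|$, and $\vol$ is Lebesgue measure.
\item $\ul{U}=(U_1,U_2,\dots)$ is a vector of independent \emph{labels},
uniform on $[0,1]$. They are almost surely distinct.
\item Logarithms are natural unless a base is shown.
\end{itemize}

\subsection{Bit and Block Erasure Probability}

We realize the channel with erasure probability $p$ by erasing bit $j$
when $U_j\leq p$. If $\ul{X}$ is sent, then the codewords consistent
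with the output are the words $\ul{X}+\ul{c}$, where $\ul{c}\in\mc{C}$
is supported on the erased positions. The bit-MAP decoder fails on bit
$i$ exactly when some such $\ul{c}$ has $c_i\neq0$. The block-MAP
decoder fails exactly when some such $\ul{c}$ is nonzero.

Let $P_b(p)$ be the probability of a bit failure, averaged over $i$,
and let $P_B(p)$ be the probability of a block failure. A block failure
causes at least $\dmin$ bit failures, so
\begin{align}
\label{equation:block}
P_B(p)\leq \frac{N}{\dmin}\,P_b(p).
\end{align}
A sequence of codes with rates tending to $r\in(0,1)$ \emph{achieves
capacity} under bit-MAP decoding if $P_b(p)\to0$ for every $p<1-r$.
Under block-MAP decoding, the requirement is $P_B(p)\to0$.

\subsection{MAP EXIT Functions}

\begin{definition}
A family $\Omega$ of subsets of a finite index set is \emph{monotone}
if it is nonempty, does not contain $\emptyset$, and is closed under
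taking supersets. For a vector $\ul{u}$ with entries in $[0,1]$, its
\emph{threshold} is
\begin{align*}
T(\ul{u})\triangleq\min_{A\in\Omega}\,\max_{j\in A}\,u_j .
\end{align*}
We write $T$ for the random variable $T(\ul{U})$.
\end{definition}

Three properties can be read off from the definition.
\begin{enumerate}[T1:]
\item $T(\ul{u})\leq p$ if and only if $\{j\mid u_j\leq p\}\in\Omega$.
\item Almost surely, $T=U_j$ for exactly one $j$.
\item $|T(\ul{u})-T(\ul{v})|\leq\|\ul{u}-\ul{v}\|$.
\end{enumerate}

For $i\in[N]$, let $\Omega_i$ consist of the sets
$A\subseteq[N]\setminus\{i\}$ for which some $\ul{c}\in\mc{C}$ has
$c_i\neq0$ and $\supp(\ul{c})\subseteq A\cup\{i\}$. Our assumptions on
$\mc{C}$ make $\Omega_i$ monotone. Let $T_i$ be its threshold, which
does not depend on $U_i$. The \emph{EXIT function} of bit $i$ is
$h_i(p)\triangleq\Pr(T_i\leq p)$. By T1, decoding of bit $i$ fails
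exactly when $U_i\leq p$ and $T_i\leq p$. Therefore
\begin{align}
\label{equation:exit}
P_b(p)=\frac{p}{N}\sum_{i=1}^N h_i(p).
\end{align}

The next statement is the area theorem~\cite{AKtB}, in the form used
in~\cite{HKMU}.

\begin{proposition}
\label{proposition:area}
The thresholds satisfy $\sum_{i=1}^N\E T_i=N-K$.
\end{proposition}
\begin{IEEEproof}
List the positions by increasing label. Then $T_i<U_i$ if and only if
$i$ is the last nonzero position of some codeword. There are exactly
$K$ such positions. Indeed, as $k$ runs from $0$ to $N$, the subcode
supported on the first $k$ positions grows from $\{0\}$ to $\mc{C}$.
Its dimension rises by one at each such position and is unchanged at
the others. Since $U_i$ is uniform and independent of $T_i$,
\begin{align*}
K=\sum_{i=1}^N\Pr(T_i<U_i)=\sum_{i=1}^N(1-\E T_i).
\end{align*}
\end{IEEEproof}

\subsection{Permutations of Linear Codes}
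\label{subsection:permutations}

The \emph{permutation group} $\mc{G}$ of $\mc{C}$ consists of the
permutations of $[N]$ that map $\mc{C}$ to itself. For $N\geq3$, it is
\emph{doubly transitive} if, for all distinct $i,j,k$, some
$\pi\in\mc{G}$ fixes $i$ and sends $j$ to $k$. Such a group is
transitive, that is, it can send any position to any other.

Suppose that $\mc{G}$ is transitive. A coordinate that vanishes on
$\mc{C}$ then forces $K=0$, and a codeword of weight one forces $K=N$.
So our standing assumptions hold whenever $0<K<N$.

\begin{proposition}
\label{proposition:symmetry}
Let $N\geq3$ and $0<K<N$, and let $\mc{G}$ be doubly transitive. Then
all the $h_i$ equal one function $h$, and for all $i\neq j$,
\begin{align*}
\E T_i=1-\frac{K}{N},\qquad \Pr(T_i=U_j)=\frac{1}{N-1}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Each $\pi\in\mc{G}$ maps $\Omega_i$ onto $\Omega_{\pi(i)}$, and
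permuting the labels preserves their joint law. Thus $(T_i,U_j)$ has
the same law as $(T_{\pi(i)},U_{\pi(j)})$. By transitivity, the $T_i$
share one law, and Proposition~\ref{proposition:area} gives its mean.
By double transitivity, the $N-1$ numbers $\Pr(T_i=U_j)$ with $j\neq i$
are equal. They sum to $1$ by T2.
\end{IEEEproof}

\section{Sharp Thresholds for Monotone Boolean Functions}
\label{section:sharp_threshold}

We start with the geometric estimate. For $A\subseteq[0,1]^M$, let
$A^\delta$ be the set of $\ul{u}\in[0,1]^M$ with
$\|\ul{u}-\ul{a}\|\leq\delta$ for some $\ul{a}\in A$. If $A$ is closed,
then so is $A^\delta$.

\begin{lemma}
\label{lemma:neighborhood}
Let $A\subseteq[0,1]^M$ be closed and let $0<\delta<1$. Then
$\vol(A^\delta)\geq\vol(A)^{1-\delta}$. In particular,
\begin{align}
\label{equation:neighborhood}
\vol(A)\leq\vol(A^\delta)^{1+\delta}.
\end{align}
\end{lemma}
\begin{IEEEproof}
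We use induction on $M$. For $M=0$, the cube is one point of volume
$1$, and the claim is trivial. For $M\geq1$, let $f(s)$ and $g(s)$ be
the volumes of the slices of $A$ and $A^\delta$ at $u_M=s$. We may
assume that $m\triangleq\sup f>0$. If $|s-t|\leq\delta$, then the slice
of $A^\delta$ at $t$ contains the $\delta$-neighborhood of the slice of
$A$ at $s$. By induction,
\begin{align*}
g(t)\geq f(s)^{1-\delta}\qquad\text{whenever $|s-t|\leq\delta$}.
\end{align*}

Fix $z\in[0,1]$. Apply this bound with $t=(1-\delta)s$ for $s<z$, and
with $t=(1-\delta)s+\delta$ for $s>z$. The values of $t$ not yet used
form an interval of length $\delta$ that contains $z$, and for them we
take $s=z$. Integrating over $t$ gives
\begin{align*}
\vol(A^\delta)\geq(1-\delta)\int_0^1 f(s)^{1-\delta}\,ds
+\delta f(z)^{1-\delta}.
\end{align*}
Now take the supremum over $z$, and use $f^{1-\delta}\geq m^{-\delta}f$
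to get
\begin{align*}
\vol(A^\delta)\geq(1-\delta)\,m^{-\delta}\vol(A)+\delta\,m^{1-\delta}
\geq\vol(A)^{1-\delta}.
\end{align*}
The last step is the weighted arithmetic-geometric mean inequality.
Finally, \eqref{equation:neighborhood} follows because
$1/(1-\delta)\geq1+\delta$ and $\vol(A^\delta)\leq1$.
\end{IEEEproof}

Let $\Omega$ be a monotone family of subsets of $[M]$ with threshold
$T$. Let $a_j(\ul{u})\leq b_j(\ul{u})$ be the values of $T(\ul{u})$
after $u_j$ is replaced by $0$ and by $1$, respectively, and define
\begin{align*}
\Delta_j\triangleq b_j-a_j\in[0,1].
\end{align*}
None of these three functions depends on $u_j$.

\begin{lemma}
\label{lemma:pivotal}
For every $j\in[M]$, the following hold.
\begin{enumerate}[a)]
\item $T(\ul{u})$ is the point of $[a_j,b_j]$ nearest to $u_j$.
\item $\E\Delta_j=\Pr(T=U_j)$.
\item $|\Delta_j(\ul{u})-\Delta_j(\ul{v})|\leq2\|\ul{u}-\ul{v}\|$.
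\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $0\leq p<1$ and $S=\{\ell\neq j\mid u_\ell\leq p\}$. By T1,
$b_j\leq p$ means that $S\in\Omega$, and $a_j\leq p$ means that
$S\cup\{j\}\in\Omega$. So $T\leq p$ if and only if $b_j\leq p$ or
$\max\{a_j,u_j\}\leq p$. Hence $T=\min\{b_j,\max\{a_j,u_j\}\}$, which
is a). It follows that $T=U_j$ exactly when $U_j\in[a_j,b_j]$. Given
the other labels, this has probability $\Delta_j$, which proves b).
Part c) is T3 applied to $a_j$ and $b_j$.
\end{IEEEproof}

The proof shows that $[a_j,b_j)$ is the set of $p<1$ at which $j$ is
pivotal. We can now bound the variance.

\begin{theorem}
\label{theorem:variance}
Let $T$ be the threshold of a monotone family on $[M]$. Suppose that
$\Pr(T=U_j)\leq\eta<1$ for all $j$. Then
\begin{align*}
\Var T\leq\frac{7}{\log(1/\eta)}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $\eta_j=\E\Delta_j$. By Lemma~\ref{lemma:pivotal}(b) and T2, we
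have $\eta_j\leq\eta$ and $\sum_j\eta_j=1$.

Fix $0<\delta\leq1/3$. By Lemma~\ref{lemma:pivotal}(c), the set
$\{\Delta_j\geq3\delta\}$ is closed and its $\delta$-neighborhood lies
in $\{\Delta_j\geq\delta\}$. Inequality~\eqref{equation:neighborhood}
and Markov's inequality give
\begin{align*}
\Pr(\Delta_j\geq3\delta)\leq\Pr(\Delta_j\geq\delta)^{1+\delta}
\leq\Big(\frac{\eta_j}{\delta}\Big)^{1+\delta}
\leq\frac{3\eta_j}{2\delta}\,\eta^{\delta},
\end{align*}
where we used $\delta^{-\delta}\leq e^{1/e}<3/2$. Therefore
\begin{align}
\E\Delta_j^2&=18\int_0^{1/3}\delta\,\Pr(\Delta_j\geq3\delta)\,d\delta
\nonumber\\
&\leq27\eta_j\int_0^\infty\eta^\delta\,d\delta
=\frac{27\eta_j}{\log(1/\eta)}.
\label{equation:second_moment}
\end{align}

The rest is the standard proof of the Efron--Stein inequality. Let
$\E_j$ denote averaging over $U_j$ alone. By independence,
\begin{align*}
D_j&\triangleq\E[T\mid U_1,\dots,U_j]-\E[T\mid U_1,\dots,U_{j-1}]\\
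&=\E[T-\E_jT\mid U_1,\dots,U_j].
\end{align*}
The $D_j$ are orthogonal and sum to $T-\E T$. Given the labels other
than $U_j$, the variable $T$ lies in an interval of length $\Delta_j$,
so its conditional variance is at most $\Delta_j^2/4$. By Jensen's
inequality,
\begin{align*}
\Var T=\sum_j\E D_j^2\leq\sum_j\E(T-\E_jT)^2
\leq\frac14\sum_j\E\Delta_j^2 .
\end{align*}
Summing~\eqref{equation:second_moment} over $j$ completes the proof,
since $27/4<7$.
\end{IEEEproof}

\section{Main Results}
\label{section:general}

The following result contains the theorem of
Section~\ref{section:introduction}.

\begin{theorem}
\label{theorem:main}
Let $\mc{C}$ be a linear code over $\mathbb{F}_q$ with length $N\geq3$,
dimension $0<K<N$, and a doubly transitive permutation group. For
$0\leq p<1-K/N$,
\begin{align}
\label{equation:main}
P_b(p)\leq h(p)\leq\frac{7}{(1-K/N-p)^2\,\log(N-1)}.
\end{align}
Consequently, linear codes with doubly transitive permutation groups,
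lengths $N_n\to\infty$, and rates $r_n\to r\in(0,1)$ achieve capacity
under bit-MAP decoding.
\end{theorem}
\begin{IEEEproof}
Fix $i$. By Proposition~\ref{proposition:symmetry} and
Theorem~\ref{theorem:variance}, the threshold $T_i$ has mean $1-K/N$
and variance at most $7/\log(N-1)$. Chebyshev's inequality gives the
bound on $h(p)=\Pr(T_i\leq p)$, and $P_b(p)=p\,h(p)$
by~\eqref{equation:exit}. For a sequence as in the statement and
$p<1-r$, the bound applies for all large $n$ and tends to $0$.
\end{IEEEproof}

This completes the proof of the main theorem. When the minimum distance
is large, one more use of Lemma~\ref{lemma:neighborhood} controls the
block erasure probability.

\begin{theorem}
\label{theorem:block}
Let $\{\mc{C}_n\}$ be a sequence as in Theorem~\ref{theorem:main}.
Suppose that $\dmin^{(n)}\geq cN_n/\log N_n$ for some $c>0$ and all
large $n$. Then $\{\mc{C}_n\}$ achieves capacity under block-MAP
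decoding.
\end{theorem}
\begin{IEEEproof}
Fix $p<1-r$ and let $\delta=(1-r-p)/2$. By T3, the
$\delta$-neighborhood of the closed set $\{T_i\leq p\}$ lies in
$\{T_i\leq p+\delta\}$. So~\eqref{equation:neighborhood}
and~\eqref{equation:main} give
\begin{align*}
h(p)\leq h(p+\delta)^{1+\delta}=O\big((\log N_n)^{-1-\delta}\big).
\end{align*}
By~\eqref{equation:block}, $P_B(p)=O((\log N_n)^{-\delta})$.
\end{IEEEproof}

\section{Applications}
\label{section:applications}

The results in this section were first proved in~\cite{KKMPSU}. All
codes here are binary.

\subsection{Reed-Muller Codes}

The code $\mathrm{RM}(v,n)$ consists of the evaluations on
$\mathbb{F}_2^n$ of the polynomials of degree at most $v$. Invertible
affine maps preserve degree and act doubly transitively on
$\mathbb{F}_2^n$.

\begin{theorem}
\label{theorem:rm}
Every sequence $\{\mathrm{RM}(v_n,n)\}$ with rates tending to some
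$r\in(0,1)$ achieves capacity under both bit-MAP and block-MAP
decoding.
\end{theorem}
\begin{IEEEproof}
The bit-MAP statement is a case of Theorem~\ref{theorem:main}. The
minimum distance is too small for Theorem~\ref{theorem:block}, so for
the block-MAP statement we borrow an argument of
Pfister~\cite{Pfister}. It is given in the Appendix.
\end{IEEEproof}

\subsection{Bose-Chaudhuri-Hocquenghem Codes}

An extended primitive narrow-sense BCH code of length $N=2^n$ is
invariant under the maps $x\mapsto\beta x+\gamma$ of $\mathbb{F}_N$
with $\beta\neq0$~\cite[Theorem~5.1.9]{HP}. These maps form a doubly
transitive group. If the designed distance is $v+1$, then
$\dmin\geq v+1$~\cite[Theorem~5.1.1]{HP}. The generator polynomial has
degree at most $nv$, so $\dmin\geq(N-1-K)/\log_2N$.
Theorems~\ref{theorem:main} and~\ref{theorem:block} now give the
following.

\begin{theorem}
Every sequence of extended primitive narrow-sense BCH codes with
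lengths tending to infinity and rates tending to some $r\in(0,1)$
achieves capacity under both bit-MAP and block-MAP decoding.
\end{theorem}

\section{Discussion}
\label{section:discussion}

\subsection{Comparison with the Work of Kudekar et al.}

Consider the proof in~\cite{KKMPSU} with its threshold theorem proved
as in~\cite{Rossignol}. It needs the logarithmic Sobolev inequality for
a biased bit, the tensorization of entropy, and an entropy estimate for
martingale increments. The Margulis--Russo formula then yields a
differential inequality, which is integrated. In the present proof,
Lemmas~\ref{lemma:neighborhood} and~\ref{lemma:pivotal} replace these
steps, and only the orthogonality of the increments is kept. The saving
comes from treating all $p$ at once. The threshold $T$ is Lipschitz,
while the indicator of failure at a fixed $p$ is not.

The price is quantitative. Theorem~\ref{theorem:variance} bounds the
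width of the transition by $O(1/\sqrt{\log N})$, whereas~\cite{KKMPSU}
obtains $O(1/\log N)$ and a bit erasure probability that decays as a
power of $N$. For this reason, Theorem~\ref{theorem:block} asks for a
larger minimum distance than the corresponding result there, which
needs only $\log\dmin/\log N\to1$. The main theorem does not depend on
these rates.

\subsection{Conditions of Theorem~\ref{theorem:main}}

Beyond transitivity, symmetry was used only to make $\Pr(T_i=U_j)$
small. Suppose that $\mc{G}$ is transitive and that each orbit of the
stabilizer of $i$ on $[N]\setminus\{i\}$ has at least $L\geq2$
elements. The proof of Proposition~\ref{proposition:symmetry} then
gives $\Pr(T_i=U_j)\leq1/L$, so~\eqref{equation:main} holds with
$\log L$ in place of $\log(N-1)$. Extensions of this kind were obtained
from the classical threshold theorems in~\cite{KCP}.

\section{Conclusion}
\label{section:conclusion}

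For a doubly transitive linear code of rate strictly between $0$ and
$1$, the erasure probability at which a bit is lost has mean one minus
the rate and variance at most $7/\log(N-1)$. The mean comes from
counting dimensions. The variance comes from the growth of small
subsets of the cube when every coordinate is moved slightly. Together
with Chebyshev's inequality, these two facts prove the bit-MAP capacity
theorem of~\cite{KKMPSU}.

\appendices
\section{Proof of Theorem~\ref{theorem:rm}}

We prove the block-MAP statement following~\cite{Pfister}. Nothing here
is used in the proof of the main theorem.

We need Finner's inequality~\cite{Finner} in the following form. Let
$F_1,\dots,F_L$ be events, each determined by a nonempty set of labels.
If every label belongs to at most $\rho L$ of these sets, then
\begin{align*}
\Pr(F_1\cap\dots\cap F_L)\leq\prod_{k=1}^L\Pr(F_k)^{1/(\rho L)} .
\end{align*}

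Fix $p<1-r$ and let $t=\lceil2\log_2n\rceil$. Let $V_1,\dots,V_L$ be
all the linear subspaces of $\mathbb{F}_2^n$ of codimension $t$. Each
nonzero point lies in a fraction $(2^{n-t}-1)/(2^n-1)\leq2^{-t}$ of
them. The restriction of $\mathrm{RM}(v_n,n)$ to $V_k$ is a copy of
$\mathrm{RM}(v_n,n-t)$. Let $F_k$ be the event that, in this restricted
code, the bit at the origin cannot be recovered from the unerased bits
in $V_k\setminus\{0\}$.

The rate of $\mathrm{RM}(v,n)$ is $\Pr(B_n\leq v)$, where $B_n$ is
binomial with parameters $n$ and $1/2$. Restriction therefore changes
the rate by at most $t\max_\ell\Pr(B_{n-t}=\ell)=O(t/\sqrt n)$, which
tends to $0$. By Theorem~\ref{theorem:main}, $\Pr(F_k)\leq1/2$ for
large $n$. If the bit at the origin cannot be recovered from the other
unerased bits of the full code, then every $F_k$ occurs. Finner's
inequality with $\rho=2^{-t}$ gives $h(p)\leq2^{-2^t}\leq2^{-n^2}$.
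By~\eqref{equation:block}, $P_B(p)\leq2^{n-n^2}\to0$.

\end{document}
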